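# COMPLEXITY OF LEARNING AND CLASSIFICATION BASED ON COMMON SUBGRAPHS: A TRICHOTOMY FOR MINOR-CLOSED CLASSES OF LABELED GRAPHS

Claude

*Autonomous unpublished manuscript*

Learning from positive and negative examples is considered for objects that are finite sets of graphs with labeled nodes and edges. The label set is part of the input, and similarity is given by common connected subgraphs. For every minor-closed class of graphs, with or without a degree bound $\Delta\ge3$, classification by hypotheses is shown to be complete for one of the classes $D_1^p$, $D_2^p$, $D_3^p$. An explicit criterion decides which. The main step is a dichotomy for embedding a connected labeled graph. Without a degree bound, embedding is NP-complete if the class contains all windmills or all garlands (two families defined below), and is polynomial otherwise.

## §1. INTRODUCTION

In the JSM method, a hypothesis is a similarity of several positive examples that is contained in no negative example. A new object is classified according to the hypotheses that it contains. Kuznetsov [1] (see also [2]) studied this method for objects described by sets of descriptors. There a proposed hypothesis can be verified in polynomial time. Deciding whether some hypothesis favors a given object is NP-complete, and the full classification problem, called prognosis, is $D^p$-complete.

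The chemical applications mentioned in [1] concern graphs, for which descriptors are a substitute. For objects described by sets of labeled graphs, [1] observes that the lower bounds for sets carry over and that even embedding is hard. The graph model was developed in [3,4], and it is often approximated by descriptors obtained from small subgraphs [4,5]. This leaves two questions. How hard is the graph model itself? Which restrictions on the graphs make it easier?

We answer both questions for all minor-closed classes, with or without a degree bound, when common subgraphs are connected and the label set is part of the input. Each class has a *level* $\ell\in\{1,2,3\}$, and prognosis is complete for $D_\ell^p$, the class of differences of two languages in $\Sigma_\ell^p$. For example:

— Descriptor sets have level 1.

— Trees and series-parallel graphs of bounded degree have level 2.

— Outerplanar graphs of unbounded degree and planar graphs of degree at most 3 have level 3.

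Consequently, even trees cannot be replaced by descriptor sets in polynomial time without changing some prognoses, unless the polynomial hierarchy collapses.

The boundary between levels 2 and 3 is the boundary of tractability for embedding a connected labeled graph, and most of the work goes into locating it. Embedding is known to be polynomial for trees [6] and for connected graphs of bounded degree and bounded treewidth [7]. It is NP-complete for outerplanar graphs [8]. The closest classifications known to us are those of Marx and Pilipczuk [9], by combinations of numerical parameters, and of Bodlaender et al. [10], a near dichotomy for unlabeled, possibly disconnected graphs with one forbidden minor. Our algorithm combines the matchings of [6] with dynamic programming in the manner of [7], using cuts that depend on the embedding sought. In a different model of relational learning, $\Sigma_2^p$-completeness was proved in [11].

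Section 2 defines hypotheses and levels, proves the embedding dichotomy, and determines the complexity of verifying a hypothesis. Section 3 treats prognosis. It also classifies the simpler variant with ordered labels in which common subgraphs may be disconnected.

## §2. HYPOTHESES AND THE COMPLEXITY OF THEIR VERIFICATION

Graphs are finite and simple. Their nodes and edges carry labels from a finite partially ordered set $(\Lambda,\preceq)$ given in the input. We speak of *plain labels* if the order is required to be equality, and of *ordered labels* if it is arbitrary.

**Definition 2.1.** An *embedding* of $F$ in $G$ is an injective map of nodes that takes edges to edges, such that the label of each node and edge is $\preceq$ the label of its image. If one exists, we write $F\sqsubseteq G$. A *fragment* is a nonempty connected labeled graph. An *object* $X$ is a finite set of fragments, and $[X]$ is the set of all fragments that embed in some member of $X$.

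Thus $[X\cup Y]=[X]\cup[Y]$. The similarity of a family $Z$ of objects consists of the maximal elements of
$$h(Z)=\bigcap_{X\in Z}[X].$$
We work with $h(Z)$ itself. Objects made of one-node graphs with plain labels are the descriptor sets of [1].

**Definition 2.2.** Let $S^+$ and $S^-$ be the families of positive and negative examples. A subfamily $Z\subseteq S^+$ with $|Z|\ge2$ *generates a (+)-hypothesis* with head $h(Z)$ if $h(Z)\not\subseteq[Y]$ for all $Y\in S^-$. Exchanging the signs gives (−)-hypotheses.

We allow repeated examples. Repetitions can be removed by adding to each example a one-node graph with a private label.

Let $\mathcal C$ be a minor-closed class containing the one-node graph, and let $3\le\Delta\le\infty$. Throughout, $\mathcal K$ is the class of graphs in $\mathcal C$ with maximum degree at most $\Delta$. The class is fixed, and all graphs in an input belong to it.

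The *windmill* $M_k$ consists of $k$ triangles sharing one node. The *garland* $R_k$ has nodes $u_0,\dots,u_k$ and, for each $i=1,\dots,k$, a further $k+1$ nodes adjacent to both $u_{i-1}$ and $u_i$. For each $i$, one of these $k+1$ nodes also carries $k$ pendant nodes.

**Definition 2.3.** The class $\mathcal K$ has *level 3* in either of two cases:

— $\Delta=\infty$, and $\mathcal C$ contains all windmills or all garlands;

— $\Delta<\infty$, and $\mathcal C$ contains all planar graphs.

For plain labels, $\mathcal K$ has *level 1* if its trees have a bounded number of leaves. For ordered labels, it has *level 1* if its connected graphs have bounded size. In all other cases it has *level 2*.

We begin with the problem EMBEDDING.

*Given:* fragments $F$ and $G$.

*Determine:* is $F\sqsubseteq G$?

Some auxiliary constructions are needed. Fix $k\ge3$. In the next two lemmas, "bounded" means bounded by a function of $k$. An *ear* of a connected node set $C$ is a path outside $C$ with at least two nodes, both of whose ends have neighbors in $C$. A connected set with $k$ disjoint ears yields $M_k$ as a minor.

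**Definition 2.4.** A nonempty node set $W$ of a connected graph $G$ is a *spine* if every component of $G-W$ is a tree in which exactly one node has neighbors in $W$. Such a component is a *twig*, this node is its *root*, and the set of neighbors of the root in $W$ is its *base*. A *link* is a base or the pair of ends of an edge of $G[W]$. A base is *thick* if it has at least two nodes and is the base of more than $k$ twigs.

**Lemma 2.1.** Let $G$ be connected and have neither $M_k$ nor $R_k$ as a minor. In polynomial time one can find a spine $W=\{w_1,\dots,w_n\}$ and a nonempty set $W_0\subseteq W$ of bounded size with the following properties.

(a) In every link not contained in $W_0$, the indices of the nodes differ by at most 2.

(b) Every thick base not contained in $W_0$ has the form $\{w_i,w_{i+1}\}$, and the roots of its twigs have degree at most $k+1$. We call such a base a *book*.

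(c) If $w\notin W_0$ lies in two books, then every link containing $w$ is one of these books or $\{w\}$.

*Proof.* If $G$ is a tree, let $W=W_0$ consist of one node. Otherwise delete nodes of degree one repeatedly. What remains, the *core*, is connected and has minimum degree at least 2.

1\. *The spine.* Take a depth-first search tree of the core. Let $W$ be the set of nodes that have children, and let $T$ be the subtree on $W$. The childless nodes are pairwise nonadjacent, so $W$ is a spine of $G$. These childless nodes are exactly the roots whose bases have at least two nodes.

Suppose that $v\in W$ has no children in $T$, and let $v'$ be a child of $v$ in the search tree. A second neighbor of $v'$ in the core must be a proper ancestor of $v$. Hence $vv'$ is an ear of the connected set of nodes that have children in $T$. There are therefore fewer than $k$ such nodes $v$. So $T$ has at most $k$ leaves, maximum degree at most $k$, and fewer than $k$ branch nodes (nodes of degree at least 3).

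Number $W$ so that each path remaining after deletion of the branch nodes is numbered consecutively. All distances below are measured in $T$.

2\. *Long links.* A *jump* is a pair of nodes in a common link at distance at least 3. Its *route* is the path between them in $T$. Its *shortcut* is an edge, or a two-edge path through a root, joining them.

Among the routes that avoid the branch nodes, no $k$ are pairwise disjoint. Otherwise, replacing them in $T$ by their shortcuts would give a connected set with their interiors as ears. These routes are intervals on disjoint paths, so fewer than $k$ nodes suffice to meet them all. Adding the branch nodes gives a bounded set $J$ that meets every route.

The graph $T-J$ consists of a bounded number of paths. Let $L$ be one of them. A jump with one end in $L$ has its other end in $T-L$, which has at most two components. If $4k$ nodes of $L$ were ends of jumps, then $2k$ of them would have partners in the same component. Add the roots of the corresponding shortcuts to that component, and pair the $2k$ nodes consecutively along $L$. This gives $k$ disjoint ears, a contradiction.

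Hence the set $J'$ of leaves, branch nodes and ends of jumps is bounded. For now, let $W_0$ consist of the nodes at distance at most 4 from $J'$. If a link contains a node $u\notin W_0$, all its nodes are within distance 2 of $u$. None of them is then an end of a jump, so they are pairwise within distance 2. This proves (a).

3\. *Thick bases.* Let $N\not\subseteq W_0$ be a thick base with extreme nodes $w_a,w_b$, where $b-a\in\{1,2\}$. Its *window* $w_{a-1},\dots,w_{b+1}$ is a path of $T$ avoiding $J'$. Call $N$ *regular* in either of two cases:

— $b=a+1$, and no link contains $\{w_{a-1},w_b\}$ or $\{w_a,w_{b+1}\}$;

— $b=a+2$, and $w_{a+1}$ has degree 2 in the core.

Suppose that $N$ is not regular. We find a path from $w_{a-1}$ to $w_{b+1}$ together with an ear of it, using only the window and roots adjacent to it. Below, $r$ is a root with base $N$, different from any other root mentioned. Up to reflection there are three cases.

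— If $b=a+1$ and a link contains $w_a$ and $w_{b+1}$, pass from $w_a$ to $w_{b+1}$ through that link. The ear is $rw_b$.

— If $b=a+2$ and $w_{a+1}$ is adjacent to a root $r'$ in the core, pass from $w_a$ to $w_b$ through $r$. The ear is $w_{a+1}r'$, since $r'$ has a second neighbor in the window.

— If $b=a+2$ and $w_{a+1}$ is adjacent to $w_{b+1}$, use this edge. The ear is $rw_b$.

If there were sufficiently many irregular bases, $k$ of them would have windows at pairwise distance at least 3. No root is adjacent to two of these windows, since they contain no ends of jumps. Rerouting $T$ in each window would give a connected set with $k$ disjoint ears. So the number of irregular bases is bounded.

A regular base equals $\{w_a,w_b\}$. Its *middle nodes* are the roots of its twigs, together with $w_{a+1}$ if $b=a+2$. Each has degree 2 in the core. Suppose that sufficiently many regular bases have a middle node of degree greater than $k+1$. Then $k$ of them have disjoint windows on one path of $T$. Contracting the stretches of $T$ between these bases yields $R_k$. So the number of such bases is bounded too.

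4\. *Completion.* Add all bases of these two exceptional kinds to $W_0$. Let $N=\{w_a,w_b\}$ be a thick base still not contained in $W_0$, and suppose $w_a\notin W_0$. By (a) and regularity, a link containing $w_a$ and a node to its right is either $N$ or, when $b=a+2$, the edge $w_aw_{a+1}$. The reflected statement holds for $w_b$.

For each remaining base with $b=a+2$, remove $w_{a+1}$ from $W$ and from $W_0$. With its pendant trees, it becomes one more twig with base $N$. No new thick base appears. After renumbering, (a), (b) and (c) all hold. □

**Lemma 2.2.** EMBEDDING with ordered labels is polynomial when $G$ is supplied with $W$ and $W_0$ as in Lemma 2.1.

*Proof.* Embedding a tree in a tree is polynomial even with labels and with a list of allowed images for each node. Indeed, after roots are chosen, a node can be sent to an allowed image if its children can be matched to suitable children of that image [6]. We first use this to test whether $F$ embeds in a single twig. From now on, consider only embeddings whose image meets $W$.

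We define three families of polynomial size. They involve a constant $c=c(k)$, which the analysis will supply.

*Zones.* Let $I\supseteq W_0$ be a union of at most $|W_0|+1$ intervals of $W$. A link is *split* if it meets both $I$ and $W\setminus I$. By (a), the number of split links is bounded. A zone consists of such a set $I$, all twigs with bases inside $I$, and, for each split base, either all or none of its twigs. The empty set is also a zone.

*States.* A state is a triple $(A,B,\beta)$. Here $B$ is a zone, and $A\subseteq V(F)$ has at most $c$ edges leaving it. The map $\beta$ sends the set $\partial A$ of nodes of $A$ with neighbors outside $A$ into $B$. Since $F$ is connected, deleting at most $c$ edges leaves at most $c+1$ components, so there are polynomially many states. A *realization* of the state is an embedding of $F[A]$ in $G[B]$ that extends $\beta$.

*Skeletons.* Call a node of $F$ *heavy* if its degree exceeds $k+1$. An *elementary map* is a partial map from $V(F)$ to $W$ of one of two kinds.

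— It sends one node of $F$ to one node of $W$.

— It is given by an interval $w_a,\dots,w_b$ and nodes $p,p',p''$ of $F$. Fix one path from $p$ to $p''$ through the component of $F-\{p,p''\}$ containing $p'$, if there is such a path. If this path has exactly $b-a+1$ heavy nodes, send them in order to $w_a,\dots,w_b$.

A skeleton is an injective map that is a union of at most $c$ elementary maps.

The algorithm stores at most one realization of each state.

*Step 1.* Store the empty realization of the empty state.

*Step 2.* Consider every stored realization $\psi$ of a state $(A,B,\beta)$, every state $(A',B',\beta')$ with $A\subseteq A'$ and $B\subseteq B'$ that has no stored realization, and every skeleton $\sigma$ from a part of $A'\setminus A$ into $B'\setminus B$. Try to extend $\psi\cup\sigma$ to a realization of the new state by placing the components of the rest of $F[A']$ in distinct twigs of $B'\setminus B$. On success, store the result.

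*Step 3.* Repeat Step 2 until nothing changes. Answer yes if a state with $A=V(F)$ has been realized.

*Comments on the algorithm.* Whether a component fits a twig is a tree problem with lists. The lists account for $\beta'$ and for edges to nodes already placed, and a component with a cycle fits nowhere. Each attempt in Step 2 is therefore a bipartite matching problem. The running time is polynomial, and a positive answer comes with an embedding.

Conversely, let $\varphi$ be an embedding. Call a book *active* if both its nodes are images of heavy nodes. Partition $W$ into *runs*, the maximal intervals in which every consecutive pair is an active book. Let $I_1$ be the union of the runs meeting $W_0$. Obtain $I_2,\dots,I_t=W$ by adding the other runs one at a time from left to right.

Choose an *owner* in each base, taking the image of a heavy node whenever possible. Let $B_j$ consist of $I_j$ and the twigs whose bases have their owners in $I_j$. These are nested zones, and $B_t=V(G)$. Put $A_j=\varphi^{-1}(B_j)$ and $A_0=B_0=I_0=\varnothing$. We establish two facts.

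*First, boundedly many edges leave $A_j$.* Every edge leaving $B_j$ comes from a split link. An edge of $G[W]$ contributes one edge, and a base that is not thick contributes at most $3k$. A split thick base is an inactive book. Its twig edges that cross the cut all meet the node other than the owner. That node is not the image of a heavy node, so $\varphi$ uses at most $k+1$ of these edges.

*Second, the part of $\varphi$ with values in $I_j\setminus I_{j-1}$ is a union of boundedly many elementary maps.* Cut the runs in $I_j\setminus I_{j-1}$ at the nodes of $W_0$. This gives boundedly many intervals, possibly sharing ends, whose inner nodes satisfy (c).

Call a book *bridged* if the image of $F$ contains an edge between its two nodes or a two-edge path between them through one of its roots. Each of our intervals has at most one unbridged book. Otherwise, by (c), the occupied nodes between two such books would be disconnected from the ends of the interval in the image of $F$. Cut at the unbridged book too.

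Intervals with at most two nodes are covered by maps of the first kind. Consider a longer interval $w_a,\dots,w_b$ with all books bridged, and put $p_i=\varphi^{-1}(w_i)$. There is a path from $p_a$ to $p_b$ through the component of $F-\{p_a,p_b\}$ containing $p_{a+1}$. By (c), the image of any such path visits $w_a,\dots,w_b$ in order, and otherwise visits only roots of books. By (b), these roots are not images of heavy nodes. Thus the heavy nodes on the path are exactly $p_a,\dots,p_b$, and this part of $\varphi$ is elementary.

Choose $c$ large enough for both facts. Then $(A_j,B_j,\varphi|_{\partial A_j})$ is a state for every $j$. Suppose that a realization $\psi$ of state $j-1$ is stored. It agrees with $\varphi$ on $\partial A_{j-1}$ and uses only $B_{j-1}$. Hence $\psi\cup\varphi|_{A_j\setminus A_{j-1}}$ realizes state $j$.

This realization has the form sought in Step 2. Its new spine part is a skeleton, by the second fact. Each component of $F-\varphi^{-1}(W)$ occupies the root of its twig, so distinct components occupy distinct twigs. Thus some realization of state $j$ is stored. By induction the algorithm answers yes. □

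**Example.** Delete the pendant nodes from a garland. The nodes $u_i$ then form a spine with properties (a)–(c), so embedding in these graphs is polynomial. The next lemma shows that restoring the pendant nodes makes the problem hard on the minors of garlands.

A *leg* is a pendant path. Deleting a leg leaves its node of attachment in place. Nodes whose labels are not specified have one common *blank* label.

**Lemma 2.3.** Let $\mathcal K$ have level 3, and let $\Psi(x,z)$ be a 3-CNF with $x=(x_1,\dots,x_m)$. In polynomial time one can construct fragments $G,H$ in $\mathcal K$ with plain labels, and edge-disjoint legs $L_{i,\varepsilon}$ of $G$ for $i\le m$ and $\varepsilon\in\{0,1\}$, with two properties.

(i) Every edge label on these legs occurs only once in $G$. Their nodes, apart from the nodes of attachment, are blank.

(ii) For $x\in\{0,1\}^m$, let $G_x$ be obtained by deleting all legs $L_{i,1-x_i}$. Then $G_x\sqsubseteq H$ if and only if $\exists z\,\Psi(x,z)$.

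*Proof.* Lichtenstein's crossover construction [12] turns $\Psi$ into a CNF with at most three literals per clause and a planar incidence graph. Its satisfying assignments restrict exactly to those of $\Psi$. Add both unit clauses "$x_i=0$" and "$x_i=1$" for every $i$. These are pendant in the incidence graph.

As in [13], replace each variable by one copy per occurrence, and link the copies by a cycle of implications. Following the cyclic order of the occurrences preserves planarity. After negating some copies, every variable has two positive occurrences and one negative occurrence. Call the result $\Phi$.

We construct $G$ with a leg satisfying (i) for each clause of $\Phi$. When only the legs of a chosen set of clauses are retained, the graph will embed in $H$ exactly if that set is satisfiable. Taking $L_{i,\varepsilon}$ to be the leg of the clause that came from "$x_i=\varepsilon$" then proves the lemma.

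1\. *Windmills.* Both graphs have a center with the same special label. Write $(\alpha,\mu,\beta)$ for a triangle of $H$ whose edges at the center have labels $\alpha,\beta$ and whose third edge has label $\mu$. Describe a leg at the center of $G$ by its edge labels, read outward.

Each clause $c$ receives the leg $(c)$. Let a variable $v$ occur negatively in $c$ and positively in $c'$ and $c''$. With new labels $p,q$ for this variable, put five triangles in $H$:
$$T_1=(p,0,c),\quad T_2=(v,0,p),\quad T_3=(v,0,c''),\quad T_4=(v,1,q),\quad T_5=(q,1,c').$$
Put the four legs $(p,0),(v,0),(v),(q,1)$ in $G$. A two-edge leg occupies both outer nodes of a triangle.

If $v$ is false, place these four legs in $T_2,T_3,T_4,T_5$, respectively. This leaves $T_1$ for $(c)$. If $v$ is true, place them in $T_1,T_2,T_3,T_4$. This leaves room for $(c')$ in $T_5$ and for $(c'')$ in $T_3$. So a satisfying assignment gives an embedding.

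Conversely, if $(c)$ lies in $T_1$, then the four legs are forced in turn into $T_2,T_3,T_4,T_5$. Neither positive occurrence of $v$ can then be used. Declaring $v$ false exactly in this case satisfies all retained clauses. Both $G$ and $H$ are subgraphs of windmills.

2\. *Garlands.* Let the variables be $v_1,\dots,v_n$. The graph $H$ has nodes $u_0,\dots,u_{2n}$, of which the even ones have private labels. Between $u_{j-1}$ and $u_j$ put:

— an edge labeled $s$;

— a node $m_j$, joined to both by edges labeled $s$ and carrying one pendant edge labeled $c$ for each clause $c$;

— for each clause $c$, a node $r_{c,j}$ joined to both by edges labeled $c$.

Relabel each edge $u_0r_{c,1}$ by a new label $c^*$.

The graph $G$ contains the path $u_0,t_1,f_1,u_2,\dots,t_n,f_n,u_{2n}$, with all edges labeled $s$ and the nodes $u_{2i}$ labeled as in $H$. The leg of clause $c$ is an edge labeled $c^*$ at $u_0$. Also attach a pendant edge labeled $c$ to every $u_{2i}$ with $i\ge1$, to $t_i$ unless $c$ contains $v_i$, and to $f_i$ unless $c$ contains $\neg v_i$.

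In an embedding, the pair $(t_i,f_i)$ goes either to $(u_{2i-1},m_{2i})$ or to $(m_{2i-1},u_{2i-1})$. Read these independent choices as "$v_i$ is true" and "$v_i$ is false." The pendant edges of a node placed at some $m_j$ always fit.

For each $c$, the pendant edges labeled $c$ or $c^*$ at the $2n+1$ nodes $u_j$ compete for the $2n$ nodes $r_{c,j}$. They cannot fit if every $u_j$ carries one. If some $u_j$ carries none, they fit when all are directed toward it. This happens exactly when the leg of $c$ is deleted or $c$ is satisfied. Both graphs are minors of a garland.

3\. *Planar graphs of degree at most 3.* Replace each occurrence of a literal $\lambda$ by a new variable $u$, and add the clause $\neg u\vee\lambda$, which is always retained. This subdivides every edge of the plane incidence graph and puts a variable of degree 2 on it. Each variable now has one or two occurrences of each sign, and those of the same sign are consecutive around it.

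To form $H$, replace each variable $v$ by a hexagon with edges labeled $v$. Two opposite nodes, its *poles*, divide it into two arcs. The positive occurrences attach at distinct inner nodes of one arc, and the negative ones at inner nodes of the other.

Replace each clause $c$ by a rooted tree of degree at most 3, whose root has one child and whose leaves lie at depth 3. Identify its leaves with the attachment nodes of its literals. Label its edges at depth $d$ by $(c,d)$.

Every pole and every clause root lies in a face of the drawing of the incidence graph. Within each face, join these nodes as the leaves of a tree of degree at most 3. Give all nodes of these face trees private labels, and give their edges one new label.

The graph $G$ consists of the face trees, a three-edge path labeled $v$ between the poles of each variable $v$, and a leg labeled $(c,1),(c,2),(c,3)$ at each clause root. It is connected, because the variables of degree 2 connect the trees of adjacent faces. Both graphs are planar and have degree at most 3.

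An embedding fixes the face trees and chooses one arc of each hexagon. Each retained leg must end on an unused arc. Declare a variable true when its positive arc is unused. An embedding then exists exactly when the retained clauses are satisfiable. □

**Theorem 2.4.** For plain and for ordered labels, EMBEDDING is polynomial if $\mathcal K$ has level 1 or 2, and NP-complete if $\mathcal K$ has level 3.

*Proof.* Membership in NP is clear, and Lemma 2.3 gives hardness at level 3. Suppose that the level is less than 3. If $\Delta=\infty$, then $\mathcal C$ omits $M_k$ and $R_k$ for some $k$, and Lemmas 2.1 and 2.2 apply.

If $\Delta<\infty$, then $\mathcal C$ omits a planar graph, so its treewidth is at most a constant $t$ [14]. The dynamic programming of [7] now applies. For each bag of a rooted tree decomposition of $G$, it records which nodes of $F$ go to which nodes of the bag, and which components of the rest of $F$ go below the bag. We may assume that $F$ has degree at most $\Delta$. Since $F$ is connected, there are at most $\Delta(t+1)$ such components, and the tables have polynomial size. Every node and edge of the image lies in a bag, where its label can be checked. □

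We now pass from single embeddings to similarities.

**Lemma 2.5.** Deciding $h(Z)\subseteq[Y]$ for a nonempty family $Z$ is in P at level 1, in coNP at level 2, and in $\Pi_2^p$ at level 3.

*Proof.* To refute the inclusion, guess a fragment and its embeddings in members of all objects of $Z$. Then check that it embeds in no member of $Y$. This check is polynomial at level 2 and in coNP at level 3.

At level 1 it suffices to list $[X]$, up to isomorphism, for one $X\in Z$ and apply Theorem 2.4. With ordered labels the fragments have bounded size, so the list is polynomial.

With plain labels, suppose that all trees in $\mathcal K$ have fewer than $k$ leaves, and let $G\in\mathcal K$ be connected. Its degrees are less than $k$, and a breadth-first search tree covers its nodes by fewer than $k$ induced paths. Each of these paths has fewer than $k$ neighbors outside it. Each node of degree at least 3 on the path is adjacent to one of them. Hence $G$ has fewer than $k^3$ nodes of degree at least 3.

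The edges of $G$ therefore split into boundedly many paths with inner nodes of degree 2. A connected subgraph meets each of them in at most two subpaths. So all connected subgraphs can be listed in polynomial time. □

**Definition 2.5.** Objects $O_{i,\varepsilon}$ (for $i\le m$, $\varepsilon\in\{0,1\}$) and $Q$ *represent* a predicate $\pi$ on $\{0,1\}^m$ if, for every $x$,
$$\pi(x)\iff\bigcap_{i=1}^m[O_{i,x_i}]\subseteq[Q].$$

**Lemma 2.6.** A representation over $\mathcal K$ can be constructed in polynomial time for every CNF at level 1, for every DNF at level 2, and for every predicate $\exists z\,\Psi(x,z)$ with $\Psi$ a 3-CNF at level 3.

*Proof.* *Level 1.* Regard each clause as a one-node graph with its own label. Let $O_{i,\varepsilon}$ consist of the clauses that do not contain the literal made true by $x_i=\varepsilon$. Let $Q$ be empty.

*Level 2.* Suppose first that the trees in $\mathcal K$ have arbitrarily many leaves. If $\Delta=\infty$, then $\mathcal K$ contains all stars. If $\Delta<\infty$, these trees have paths with arbitrarily many branch nodes. Then $\mathcal K$ contains all combs, that is, paths with one pendant node at each node.

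Take a star or comb $G$ with distinct node labels and $2m$ designated leaves $L_{i,\varepsilon}$. Put $O_{i,\varepsilon}=\{G-L_{i,1-\varepsilon}\}$. The intersection for $x$ is $[\{G_x\}]$, where $G_x$ lacks all leaves $L_{i,1-x_i}$. For each consistent term of the DNF, put in $Q$ the graph obtained from $G$ by deleting $L_{i,1-\varepsilon}$ whenever the term requires $x_i=\varepsilon$. The graph $G_x$ embeds in it exactly when $x$ satisfies the term.

In the remaining case the labels are ordered and $\mathcal K$ contains all paths. Use a path with $m$ edges and distinct node labels. Edge $i$ may carry $0_i$, $1_i$ or $*_i$, and the only strict relations are $0_i,1_i\prec *_i$. Such a path encodes a partial assignment. Let $O_{i,\varepsilon}$ contain the path that specifies only $x_i=\varepsilon$, and let $Q$ contain the paths of the consistent terms.

*Level 3.* Use Lemma 2.3, with $O_{i,\varepsilon}=\{G-L_{i,1-\varepsilon}\}$ and $Q=\{H\}$. A fragment in the intersection for $x$ embeds in $G$ and, by (i), has no edge label from a deleted leg. It therefore embeds in $G_x$. This also holds for a single blank node, since $G_x$ retains some legs. Thus the intersection is $[\{G_x\}]$, and (ii) completes the proof. □

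The problem VERIFICATION is the following.

*Given:* examples $S^+,S^-$ and a subfamily $Z\subseteq S^+$.

*Determine:* does $Z$ generate a (+)-hypothesis?

**Theorem 2.7.** VERIFICATION is polynomial at level 1, NP-complete at level 2, and $\Sigma_2^p$-complete at level 3.

*Proof.* The upper bounds follow from Lemma 2.5. For hardness, take a representation of $\pi$ with $m\ge2$. Let $Z=S^+$ consist of the objects $O_{i,0}\cup O_{i,1}$, and let $S^-=\{Q\}$. By distributivity,
$$h(Z)=\bigcup_x\bigcap_i[O_{i,x_i}].$$
So $Z$ generates a hypothesis exactly when $\pi$ is false at some $x$. This is NP-hard for DNFs and $\Sigma_2^p$-hard for predicates $\exists z\,\Psi(x,z)$ [15]. □

## §3. COMPLEXITY OF PROGNOSIS

The following definition is that of [1], applied to graphs.

**Definition 3.1.** A hypothesis with head $h$ *applies to* an object $P$ if $h\subseteq[P]$. The object is a *(+)-prognosis* if some (+)-hypothesis applies to it and no (−)-hypothesis does.

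We consider two problems with the same input.

*Given:* examples $S^+,S^-$ and an object $P$.

*Determine* (FAVORING HYPOTHESIS): does some (+)-hypothesis apply to $P$?

*Determine* (PROGNOSIS): is $P$ a (+)-prognosis?

**Theorem 3.1.** If $\mathcal K$ has level $\ell$ for the chosen kind of labels, then FAVORING HYPOTHESIS is $\Sigma_\ell^p$-complete and PROGNOSIS is $D_\ell^p$-complete, under polynomial many-one reductions.

*Proof.* For the first upper bound, guess $Z$ and test the required inclusions and noninclusions by Lemma 2.5. Applying this bound to both signs puts PROGNOSIS in $D_\ell^p$.

1\. Let $\pi$ be a predicate of the kind that Lemma 2.6 provides at level $\ell$. Deciding
$$\exists x_1\dots x_n\ \forall x_{n+1}\dots x_m\ \pi(x)\tag{1}$$
is $\Sigma_\ell^p$-hard [15]. Here $n\ge2$, and $m=n$ at level 1. As in Karzanov's reduction [1, Lemma 3.3], we use one extra constraint per variable to keep its two values apart.

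Take a representation of $\pi$, and let $O$ be the union of all the objects $O_{i,\varepsilon}$. Let $D$ consist of one-node graphs $d_{i,\varepsilon}$, $i\le n$, with new, incomparable labels. The positive examples are
$$X_{i,\varepsilon}=O_{i,\varepsilon}\cup(D\setminus\{d_{i,\varepsilon}\})\quad(i\le n),\qquad X_j=O_{j,0}\cup O_{j,1}\cup D\quad(j>n).$$
The negative examples and the query are
$$Y_i=O\cup(D\setminus\{d_{i,0},d_{i,1}\})\quad(i\le n),\qquad P=Q\cup D.$$

For nonempty $Z$, we have $h(Z)\subseteq[Y_i]$ exactly when $Z$ contains both $X_{i,0}$ and $X_{i,1}$. For $y\in\{0,1\}^n$, let $Z_y$ consist of all $X_{i,y_i}$ and all $X_j$. It generates a hypothesis. By distributivity, this hypothesis applies to $P$ exactly when $\pi$ holds on every extension of $y$. Thus (1) implies a positive answer.

Conversely, suppose that $Z$ is nonempty, that $h(Z)\subseteq[P]$, and that $h(Z)$ lies in no $[Y_i]$. Then $Z\subseteq Z_y$ for some $y$. Hence $h(Z_y)\subseteq h(Z)\subseteq[P]$, and (1) holds. This direction does not require $|Z|\ge2$.

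2\. Given two sentences of the form (1), construct instances $(S_j^+,S_j^-,P_j)$, $j=1,2$, over disjoint and mutually incomparable label sets. Let $E_j$ be the union of all examples of instance $j$, together with a one-node graph $e_j$ with a new label. Put
$$S^+=S_1^+\cup\{Y\cup E_1:Y\in S_2^-\},\qquad S^-=S_2^+\cup\{Y\cup E_2:Y\in S_1^-\},\qquad P=P_1\cup P_2.$$

Let $Z\subseteq S^+$ with $|Z|\ge2$. If $Z$ misses $S_1^+$, then $h(Z)$ contains $e_1$, which is not in $[P]$. Otherwise $h(Z)=h(Z\cap S_1^+)$, and this head uses only labels of the first instance.

Such a head lies in $[P]$ exactly when it lies in $[P_1]$. It lies in $[Y\cup E_2]$ exactly when it lies in $[Y]$. It can lie in an example from $S_2^+$ only if it is empty, and then it also lies in every $[Y]$.

By part 1, a (+)-hypothesis applies to $P$ exactly when the first sentence is true. Symmetrically, a (−)-hypothesis applies exactly when the second is true. So $P$ is a (+)-prognosis exactly when the first sentence is true and the second is false. This proves $D_\ell^p$-hardness. □

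**Corollary.** Let $\mathcal K$ have level at least 2. Suppose that a polynomial-time procedure, possibly using an oracle for subgraph isomorphism, turns every instance of PROGNOSIS over $\mathcal K$ into an instance on descriptor sets with the same answer. Then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

Indeed, such a procedure would put a $\Sigma_2^p$-hard problem in $\mathrm P^{\mathrm{NP}}$.

The description of graph similarity in [1] does not require connectedness. With ordered labels, this variant has a simpler classification.

**Theorem 3.2.** Let labels be ordered, and allow fragments to be arbitrary nonempty graphs. Let $\mathcal K$ be any subgraph-closed class containing the one-node graph. Assign it level 1 if its graphs have bounded size, level 3 if it contains all matchings, and level 2 otherwise. Then the conclusions of Theorems 2.4, 2.7 and 3.1 hold.

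*Proof.* At level 1 there are polynomially many fragments. Below level 3, the graphs have node covers of bounded size. To test embedding, try all choices for the preimages of such a cover. The remaining nodes must be independent, and they can be placed by bipartite matching. This gives the bounds of Lemma 2.5.

It remains to supply the representations of Lemma 2.6, since the later arguments do not use connectedness. Level 1 is unchanged. At level 2, $\mathcal K$ contains all edgeless graphs, and isolated nodes can replace the designated leaves.

At level 3, delete the centers in the windmill construction of Lemma 2.3. A node formerly joined to the center by an edge labeled $\alpha$ receives the label $\alpha$ in $G$ and a new label $\alpha'$ in $H$. The far end of each two-edge leg receives a new label $o$. The only strict relations are $\alpha\prec\alpha'$ and $o\prec\alpha'$.

Both graphs are now subgraphs of matchings, and the embeddings correspond exactly to the former ones. Each clause leg has become an isolated node whose label occurs once in $G$. All labels of $G$ are minimal, so the intersection for $x$ is again $[\{G_x\}]$. □

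## §4. CONCLUSIONS

The table collects the results. P denotes a polynomial algorithm, and every other entry denotes completeness for the class shown. For descriptor sets, the last two entries of the first row are due to [1].

| Level | Embedding | Verification | Favoring hypothesis | Prognosis |
|---|---|---|---|---|
| 1 | P | P | NP | $D_1^p$ |
| 2 | P | NP | $\Sigma_2^p$ | $D_2^p$ |
| 3 | NP | $\Sigma_2^p$ | $\Sigma_3^p$ | $D_3^p$ |

In §2 we showed that, for connected labeled fragments in a minor-closed class, excluding one windmill and one garland suffices for polynomial embedding, while containing either whole family makes embedding NP-complete.

In §3 we showed that polynomial embedding does not bring prognosis down to its complexity on descriptor sets, unless the polynomial hierarchy collapses. Trees already add one level.

The degrees of our polynomial bounds depend on the class. The lower bounds use an unbounded label set, edge labels, and objects consisting of several graphs. We do not classify fixed label sets, hypergraphs, or disconnected fragments with plain labels.

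## REFERENCES

1. S. O. Kuznetsov, "Complexity of learning and classification based on a search for set intersection," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, no. 9, pp. 8-15, 1991.

2. S. O. Kuznetsov, "Complexity of learning in concept lattices from positive and negative examples," Discrete Applied Mathematics, vol. 142, pp. 111-125, 2004.

3. S. O. Kuznetsov, "Learning of simple conceptual graphs from positive and negative examples," in: Proc. PKDD, LNAI 1704, pp. 384-391, 1999.

4. B. Ganter and S. O. Kuznetsov, "Pattern structures and their projections," in: Proc. ICCS, LNAI 2120, pp. 129-142, 2001.

5. Y. Kashnitsky and S. O. Kuznetsov, "Graphlet-based lazy associative graph classification," arXiv:1504.05457, 2015.

6. D. W. Matula, "Subtree isomorphism in $O(n^{5/2})$," Annals of Discrete Mathematics, vol. 2, pp. 91-106, 1978.

7. J. Matoušek and R. Thomas, "On the complexity of finding iso- and other morphisms for partial $k$-trees," Discrete Mathematics, vol. 108, pp. 343-364, 1992.

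8. M. M. Sysło, "The subgraph isomorphism problem for outerplanar graphs," Theoretical Computer Science, vol. 17, pp. 91-97, 1982.

9. D. Marx and M. Pilipczuk, "Everything you always wanted to know about the parameterized complexity of Subgraph Isomorphism (but were afraid to ask)," in: Proc. STACS, pp. 542-553, 2014.

10. H. L. Bodlaender, T. Hanaka, Y. Kobayashi, Y. Kobayashi, Y. Okamoto, Y. Otachi, and T. C. van der Zanden, "Subgraph isomorphism on graph classes that exclude a substructure," Algorithmica, vol. 82, pp. 3566-3587, 2020.

11. G. Gottlob, N. Leone, and F. Scarcello, "On the complexity of some inductive logic programming problems," New Generation Computing, vol. 17, pp. 53-75, 1999.

12. D. Lichtenstein, "Planar formulae and their uses," SIAM J. Comput., vol. 11, pp. 329-343, 1982.

13. C. A. Tovey, "A simplified NP-complete satisfiability problem," Discrete Applied Mathematics, vol. 8, pp. 85-89, 1984.

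14. N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," J. Combin. Theory Ser. B, vol. 41, pp. 92-114, 1986.

15. C. Wrathall, "Complete sets and the polynomial-time hierarchy," Theoretical Computer Science, vol. 3, pp. 23-33, 1976.
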